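# The Capacity Achieving Input of the High-Dimensional Gaussian Wiretap Channel Beyond the Small Amplitude Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the $n$-dimensional Gaussian wiretap channel with fixed noise variances $\sigma_1^2<\sigma_2^2$ and amplitude constraint $R$. A single sphere is known to be the optimal input exactly up to a radius $\bar R_n$ of order $\sqrt n$. We determine the optimal input past this radius when $n$ is large. If $R/\sqrt n\to c\in(0,\infty)$, an explicit finite recursion gives the number of shells, their limiting radii, and the exponents of their probabilities. The count is exact, except that one more shell of radius $o(\sqrt n)$ may be present when the recursion ends exactly at zero. As $c\to\infty$, the count given by the recursion grows like an explicit multiple of $c^2$. For all sufficiently large $n$, we also show that a mixture of the sphere and a mass point at zero is optimal if and only if $R$ lies in an interval $(\bar R_n,\tilde R_n]$. The length of this interval converges to an explicit constant.

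## I. Introduction

A legitimate receiver and an eavesdropper observe, respectively,
$$\mathbf Y_1=\mathbf X+\mathbf N_1,\qquad \mathbf Y_2=\mathbf X+\mathbf N_2,$$
where $\mathbf X\in\mathbb R^n$, the noise $\mathbf N_i\sim\mathcal N(\mathbf 0,\sigma_i^2\mathbf I_n)$ is independent of $\mathbf X$, and $0<\sigma_1<\sigma_2$. Under an amplitude constraint, the secrecy-capacity is
$$C_s(R)=\max_{\|\mathbf X\|\le R}\ I(\mathbf X;\mathbf Y_1)-I(\mathbf X;\mathbf Y_2).\tag{1}$$

Let $P_R$ be the uniform distribution on the sphere of radius $R$. Favano, Barletta and Dytso [1] characterized the radius $\bar R_n$ up to which $P_R$ maximizes (1), and found $\bar c=\lim\bar R_n/\sqrt n$. They studied larger amplitudes numerically, and asked when a mixture of $P_R$ and a mass point at zero is optimal.

We extend their high-dimensional description from $R/\sqrt n\le\bar c$ to every finite limit of $R/\sqrt n$. We also answer their question in all sufficiently large dimensions.

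### A. Notation

Logarithms are natural. We write $s_i=\sigma_i^2$ and $\tau=s_2-s_1$. The standard normal cdf and pdf are $\Phi$ and $\varphi$. The ratio of modified Bessel functions is $\mathsf h_\nu=\mathsf I_\nu/\mathsf I_{\nu-1}$, and $\chi^2_m(\lambda)$ is a noncentral chi-square variable. A *shell* of an isotropic input is a point of the support of $\|\mathbf X\|$; radius zero is allowed.

### B. Literature Review

The maximizer of (1) has finitely many mass points for $n=1$ [2] and finitely many shells for general $n$ [3]. The single-sphere threshold was found in [4] for the point-to-point channel. For the wiretap channel it was found in [1] and its journal version [5], under a conjecture on sign changes.

The closest work is by Liu, Xu and Xu [6], who proved that conjecture. They also showed that the zero–sphere mixture is optimal in some right neighborhood of $\bar R_n$. For nine dimension–noise pairs they certified by computer where this regime ends, and for one pair they certified a subsequent two-sphere interval. Their Conjecture 1 proposes a general criterion for the end of the mixture regime. It is the wiretap form of the splitting condition of Sharma and Shamai [7]. Theorem 2 below proves it for every noise ratio once $n$ is large enough.

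Later support transitions of the scalar and complex point-to-point channels are studied in [8]–[10]. The structural results there count the level crossings of one Gaussian mixture. Such counts do not apply directly to (1), whose optimality condition contains the logarithms of two mixtures with opposite signs.

## II. Definitions and Motivations

### A. Assumptions

The variances are fixed throughout. Constants, and the meaning of "large $n$", may depend on them. No conjecture is assumed.

### B. The Shell Recursion

Let $q(x)=\frac12+\sqrt{\frac14+x}$ and $\Lambda(x)=2q(x)-2-\log q(x)$, so that $\Lambda(0)=0$ and $\Lambda'=1/q$. For $u>-s_i$ and $v\ge0$, put
$$d_i(u,v)=\frac{u+v}{s_i}-\Lambda\Big(\frac{v(u+s_i)}{s_i^2}\Big),\qquad J_i(u,v)=d_i(u,v)-\log\Big(1+\frac u{s_i}\Big).$$
We write $d_i'=\partial_ud_i$. We also need the increasing concave function
$$\Gamma(u)=\log\frac{1+u/s_1}{1+u/s_2}.$$

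**Definition 1.** Given $c>0$, set $u_0=c^2$ and $a_0=0$. Once $(u_j,a_j)_{j\le k}$ are known, let
$$\psi_k(u)=a_k+d_1(u,u_k)-\min_{j\le k}\,\big[a_j+d_2(u,u_j)\big].$$
Stop if $\psi_k(u)=\Gamma(u_0)$ has no solution in $[0,u_k)$. Otherwise, let $u_{k+1}$ be the largest such solution and set
$$a_{k+1}=a_k+J_1(u_{k+1},u_k).$$
The number of positive points $u_k$ is denoted by $K(c)$. We call $c$ *critical* if the last point is $u_{K(c)}=0$.

Lemma 4 in the Appendix shows that the recursion is well defined and finite.

### C. Interpretation

To first order, $\frac n2d_i(u,v)$ is the divergence at receiver $i$ between the output of a point of energy $nu$ and the output of a shell of energy $nv$. The recursion moves inward and places a new shell where the optimality inequality is about to fail. This shell is just likely enough for the legitimate receiver to distinguish it from the previous one. The eavesdropper attributes it to some outer shell, not necessarily the adjacent one, which gives the recursion its memory.

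## III. Main Results

### A. Characterizing the Optimal Input

**Theorem 1.** *Let $R_n/\sqrt n\to c\in(0,\infty)$ and $K=K(c)$. For all large $n$, the maximizer of (1) has shells $R_n=r_{0,n}>\dots>r_{K-1,n}>0$, with probabilities $p_{k,n}$, such that*
$$\frac{r_{k,n}^2}{n}\to u_k,\qquad -\frac2n\log p_{k,n}\to a_k .$$
*If $c$ is not critical, there is no other shell. If $c$ is critical, there is at most one other shell, and its radius is $o(\sqrt n)$.*

### B. Characterizing the Mixture Regime

The first step of the recursion is governed by
$$F(v)=d_1(0,v)-d_2(0,v)-\Gamma(v)=v\int_{s_1}^{s_2}\Big(\frac v{v+t}-\frac1{q(v/t)}\Big)\frac{dt}{t^2}.$$
The bracket has a positive $v$-derivative and runs from $-1$ to $1$. Hence $F$ has one positive zero $\bar c^2$, and $F'(\bar c^2)>0$. This $\bar c$ is the constant of [1, Thm. 2]. With $q_i=q(\bar c^2/s_i)$, define
$$\theta=\frac{q_1-1}{s_1},\qquad \alpha=\frac{2-q_2}{s_2}-\frac{2-q_1}{s_1},\qquad \beta=2\bar c\,F'(\bar c^2).$$
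Section V shows that $0<\alpha<\theta$. Let $\zeta_*=\Phi^{-1}(\alpha/\theta)$ and $\Psi(\zeta)=\zeta\Phi(\zeta)+\varphi(\zeta)$.

The secrecy-density of an input $P$ with output densities $f_1,f_2$ is
$$\Xi(\mathbf x;P)=D\big(\mathcal N(\mathbf x,s_1\mathbf I_n)\,\|\,f_1\big)-D\big(\mathcal N(\mathbf x,s_2\mathbf I_n)\,\|\,f_2\big).$$
For $R>\bar R_n$, exactly one $p=p(R)\in(0,1)$ maximizes the secrecy rate of $p\delta_{\mathbf 0}+(1-p)P_R$ [6, Sec. VI]. We call this input the *best mixture*. Let $H_n(R)$ be the value of $2\,\partial\Xi/\partial\|\mathbf x\|^2$ at $\mathbf x=\mathbf 0$ for the best mixture.

**Theorem 2.** *There is $n_0=n_0(\sigma_1,\sigma_2)$ such that the following holds for $n\ge n_0$. The function $H_n$ has a smallest zero $\tilde R_n$ in $(\bar R_n,\infty)$, where it changes sign from negative to positive. An input $p\delta_{\mathbf 0}+(1-p)P_R$ achieves (1) for some $p\in(0,1)$ if and only if*
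$$\bar R_n<R\le\tilde R_n .$$
*As $n\to\infty$, we have $\bar R_n=\bar c\sqrt n+O(n^{-1/2})$ and*
$$\tilde R_n-\bar R_n\to\Delta:=\frac{\sqrt2\,\theta s_1\Psi(\zeta_*)}{\beta}.$$
*If $R=\bar R_n+b$ with $b>\Delta$ fixed, then for large $n$ the optimal input consists of two spheres, and the inner radius $r_n$ satisfies $r_n^2/\sqrt n\to\beta(b-\Delta)/\alpha$.*

For $\sigma_1^2=1$, the formula gives $\Delta\approx0.19$ at $\sigma_2^2=1.5$ and $\Delta\approx0.24$ at $\sigma_2^2=10$. Thus the mixture regime has bounded length, while the small amplitude regime has length of order $\sqrt n$.

### C. Large $c$ Asymptotics

The next result counts the shells when first $n$ and then $c$ tends to infinity.

**Theorem 3.**
$$\lim_{c\to\infty}\frac{K(c)}{c^2}=\gamma:=\frac1{\sigma_1\sigma_2}\sqrt{\max_{m\in\mathbb N}\frac{m(\sigma_2^2-m\sigma_1^2)}{\sigma_2^2-\sigma_1^2}}\,.$$

*Remark 1.* The maximizing $m$ is an integer nearest to $\sigma_2^2/(2\sigma_1^2)$. So $\gamma=1/(\sigma_1\sigma_2)$ for $\sigma_2^2\le3\sigma_1^2$, and $\gamma$ has a corner at each of the variance ratios $3,5,7,\dots$

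### D. Capacity Expression Beyond the Small Amplitude Regime

By [1], the secrecy rate of $P_R$ is
$$I_n(R)=\frac{R^2}2\int_{s_1}^{s_2}\Big(1-\mathbb E\Big[\mathsf h^2_{n/2}\Big(\frac{R\,\|\mathbf x+\sqrt t\,\mathbf Z\|}t\Big)\Big]\Big)\frac{dt}{t^2},$$
where $\|\mathbf x\|=R$ and $\mathbf Z$ is standard Gaussian. It equals $C_s(R)$ for $R\le\bar R_n$. Past the threshold, its error is exponentially small.

**Theorem 4.** *If $R_n/\sqrt n\to c\in(\bar c,\infty)$, then $C_s(R_n)=I_n(R_n)+e^{-na_1/2+o(n)}$.*

## IV. Proof of Theorem 1

### A. KKT Conditions

We use the following known facts.

* **(F1)** The maximizer of (1) is unique and isotropic. An input $P$ is the maximizer if and only if $\Xi(\cdot;P)$ attains its maximum over the ball at every point of the support of $P$. That maximum is then $C_s(R)$ ([1, Lemma 1], [6, Lemma 1]).
* **(F2)** $P_R$ is optimal if and only if $R\le\bar R_n$. Here $\bar R_n$ is the unique positive zero of $R\mapsto\Xi(\mathbf 0;P_R)-\Xi(\mathbf x;P_R)$, where $\|\mathbf x\|=R$ ([1, Thm. 1], [6, Thm. 2]).
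* **(F3)** For $R>\bar R_n$ and the input $p\delta_{\mathbf 0}+(1-p)P_R$, the same difference has a negative $p$-derivative and vanishes at $p(R)$ ([6, Lemma 6 and Sec. VI]).

### B. Radial Representation

Consider an isotropic input, and let $\mu_n$ be the law of $\|\mathbf X\|^2/n$. The variables $u,v$ and the support of $\mu_n$ stay in a fixed interval $[0,M]$, and all estimates are uniform there.

For $\nu>\frac12$, we have [11]
$$\frac y{\nu+\sqrt{\nu^2+y^2}}\le\mathsf h_\nu(y)\le\frac y{\nu-\frac12+\sqrt{(\nu-\frac12)^2+y^2}}.$$
Therefore, uniformly in $x>0$,
$$\frac{\mathsf h_\nu(n\sqrt x)}{\sqrt x}=\frac1{q(x)}+O(1/n),\qquad \nu\in\{\tfrac n2,\tfrac n2+1\}.\tag{2}$$

Let $\Lambda_n(x)=\frac2n\log\mathbb E\,e^{n\sqrt x\,\Theta}$, where $\Theta$ is one coordinate of a uniform unit vector. Then $\Lambda_n'$ is the left side of (2) with $\nu=n/2$. Define
$$\ell_i(v,z)=\Lambda_n\Big(\frac{vz}{s_i^2}\Big)-\frac v{s_i},\qquad w_i(z)=\frac2n\log\int e^{n\ell_i(v,z)/2}\mu_n(dv).$$
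At $\|\mathbf y\|^2=nz$, the ratio of $f_i$ to the noise density is $e^{nw_i(z)/2}$. The posterior law of $v$ at receiver $i$ is proportional to $e^{n\ell_i/2}\mu_n(dv)$, and $w_i'(z)$ is the posterior mean of $\partial_z\ell_i$. By (2), $\partial_z\ell_i$ is bounded and
$$\ell_i(v,z)=\frac z{s_i}-1-d_i(z-s_i,v)+O\Big(\frac{1+z}n\Big).\tag{3}$$
The same error bound holds for both first partial derivatives.

Put $Z^m_{i,u}=\frac{s_i}n\chi^2_{n+m}(nu/s_i)$. For fixed $m$, the variable $\sqrt n\,(Z^m_{i,u}-u-s_i)$ is bounded in $L^2$. It is asymptotically centered normal with variance $2s_i^2+4s_iu$, also along convergent sequences of $u$.

Let $\xi_n(u)=\frac2n\Xi(\mathbf x)$ for $\|\mathbf x\|^2=nu$. Then
$$\xi_n(u)=\frac u{s_1}-\frac u{s_2}-\mathbb E\,w_1(Z^0_{1,u})+\mathbb E\,w_2(Z^0_{2,u}).\tag{4}$$
Since the $w_i$ are uniformly Lipschitz, (3) gives
$$\xi_n=\Gamma+A_{1,n}-A_{2,n}+O(n^{-1/2}),\qquad A_{i,n}(u)=-\frac2n\log\int e^{-nJ_i(u,v)/2}\mu_n(dv).\tag{5}$$

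For Lipschitz $h$, the Poisson representation of the noncentral chi-square law gives (see [1, Appendix] and [6, Lemma 2])
$$\partial_u\mathbb E\,h(Z^m_{i,u})=\frac n{2s_i}\big[\mathbb E\,h(Z^{m+2}_{i,u})-\mathbb E\,h(Z^m_{i,u})\big]=\mathbb E\,h'(Z^{m+2}_{i,u}).\tag{6}$$
As in [1], we use degradedness in dimension $n+2$ to write
$$\xi_n'(u)=\mathbb E\,G(Z^2_{1,u}),\qquad G(z)=\frac1{s_1}-w_1'(z)-\mathbb E\Big[\frac1{s_2}-w_2'\Big(\frac\tau n\chi^2_{n+2}\Big(\frac{nz}\tau\Big)\Big)\Big].\tag{7}$$
The function $G$ is bounded uniformly in $n$.

### C. Solving the Limiting KKT Conditions

Assign each support point of $\mu_n$ to the nearest $u_k$, and call the resulting sets *clusters*. We say that $(\mu_n)$ is *$c$-regular* if:

* the support points accumulate, as $n\to\infty$, only at the points $u_k$;
* for $k<K$, cluster $k$ has mass $e^{-na_k/2+o(n)}$;
* if $c$ is critical, cluster $K$ has mass at most $e^{-na_K/2+o(n)}$.

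**Lemma 1.** *If $R_n/\sqrt n\to c\in(0,\infty)$, the optimal inputs form a $c$-regular sequence.*

*Proof.* It suffices to prove this along a further subsequence of any given subsequence. Since $[0,M]$ is compact, [12, Lemma 4.1.23] provides one along which $\mu_n$ satisfies a large deviation principle with speed $n/2$. The rate function $a:[0,M]\to[0,\infty]$ is lower semicontinuous and has minimum $0$.

By (5), Varadhan's lemma [12, Thm. 4.3.1] and equicontinuity, $\xi_n$ converges uniformly to
$$\xi=\Gamma+A_1-A_2,\qquad A_i(u)=\min_v\,[a(v)+J_i(u,v)].$$
Lemma 3(a) gives $0\le A_2\le A_1\le a$.

Let $C=\max_{[0,u_0]}\xi$, and call $u\in[0,u_0]$ a *contact point* if $\xi(u)=C$. By (F1), every accumulation point of the supports is a contact point. In particular, so is every $v$ with $a(v)<\infty$. We show that these properties force the recursion.

*Step 1: the outer shell.* Choose $v$ with $a(v)=0$. Then $\Gamma(v)=\xi(v)=C\ge\xi(u_0)\ge\Gamma(u_0)$. Hence $v=u_0$ and $C=\Gamma(u_0)$.

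*Step 2: $A_1$ is strictly decreasing on $[0,u_0]$.* Otherwise there are $v<w\le u_0$ such that $v$ minimizes $A_1$ over $[0,w]$. The minimum defining $A_1(v)$ must be attained at $v$ itself. Indeed, if it were attained elsewhere, moving toward that point would decrease $A_1$. So $a(v)=A_1(v)<\infty$, and $v$ is a contact point. This gives
$$A_2(v)=A_1(v)+\Gamma(v)-\Gamma(u_0)<A_1(v).$$
Since $a\ge A_1(v)$ on $[0,w]$, the minimum defining $A_2(v)$ is attained to the right of $w$. Thus $A_2(w)<A_2(v)$, and so $\xi(w)>\xi(v)=C$, a contradiction.

It follows that $a(v)>A_1(u)\ge A_2(u)$ whenever $v<u\le u_0$. Consequently, both minima defining $A_i(u)$ involve only points $v\ge u$.

Moreover, $A_2$ is nonincreasing on $[0,u_0]$. To see this, let $u<u'$ and let $v$ attain $A_2(u)$. If $v\ge u'$, use $J_2(u',v)\le J_2(u,v)$. If $v<u'$, use $A_2(u)\ge a(v)>A_2(u')$.

*Step 3: induction.* Suppose that $u_k>0$, that the contact points in $[u_k,u_0]$ are $u_0,\dots,u_k$, and that $a(u_j)=a_j$ for $j\le k$. By Step 2 and Lemma 4(b), $A_1(u_k)=a_k$. For $u<u_k$ we therefore have
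$$\xi(u)-C\le\Gamma(u)-\Gamma(u_k)+J_1(u,u_k),$$
which is negative near $u_k$.

As long as $[u,u_k)$ contains no contact point, $a$ is infinite on it. Step 2 and Lemma 4(b) then give
$$A_1(u)=a_k+J_1(u,u_k),\qquad \xi(u)=\psi_k(u).$$
So either there is no further contact point and the recursion stops, or the next contact point is $u_{k+1}$. In the second case, continuity gives $a(u_{k+1})\ge A_1(u_{k+1})=a_{k+1}$. If $u_{k+1}=0$, we are done.

Suppose that $u_{k+1}>0$ and $a(u_{k+1})>a_{k+1}$. By lower semicontinuity, points near $u_{k+1}$ cannot attain $A_1(u)$ for $u$ near $u_{k+1}$. Hence $A_1(u)=a_k+J_1(u,u_k)$ also slightly to the left of $u_{k+1}$, and there $\xi\ge\psi_k$. But $\psi_k>C$ there by Lemma 4(c). This contradiction shows that $a(u_{k+1})=a_{k+1}$.

The contact points are thus exactly the $u_k$. The large deviation bounds for small intervals around them give the cluster masses. ∎

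### D. Each Cluster Is a Single Shell

The next lemma is a local, quantitative form of Karlin's sign-change argument [13], which [1] applied to $P_R$.

**Lemma 2.** *Let $(\mu_n)$ be $c$-regular, not necessarily optimal, and let $0\le x_n\to u_k$. If $k=0$, then $\xi_n'(x_n)\to\Gamma'(u_0)>0$. If $k\ge1$, then for all large $n$,*
$$\xi_n'(x_n)=0\ \Longrightarrow\ \xi_n''(x_n)<0 .$$

*Proof.* Let $\delta>0$ be small and $|z-u_k-s_i|\le2\delta$. By (3), the posterior weight of cluster $j$ at receiver $i$ is, up to a common factor,
$$\exp\Big(-\frac n2\big[a_j+J_i(u_k,u_j)+O(\delta)+o(1)\big]\Big).$$
For a critical cluster this is an upper bound. The posterior therefore concentrates, uniformly in $z$, on the indices that minimize $a_j+J_i(u_k,u_j)$. If $k=0$, the only such index is $0$, and (7) gives the claim.

Let $k\ge1$ and $T=[u_k+s_1-\delta,\,u_k+s_1+\delta]$. By Lemma 4(b), the minimizing indices at receiver 1 are $k-1$ and $k$. Let $\pi(z)$ be the posterior probability of cluster $k$ conditional on these two clusters. For $z\in T$,
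$$G(z)=\pi(z)\,d_1'(u_k,u_k)+(1-\pi(z))\,d_1'(u_k,u_{k-1})-\bar d(z)+O(\delta)+o(1).$$
Here $\bar d(z)$ is a convex combination of the numbers $d_2'(u_k,u_j)$ over the minimizing indices $j$ of receiver 2.

By Lemma 4(c), there is $\eta\in(0,\frac12)$ such that, for small fixed $\delta$ and large $n$, we have on $T$
$$G\ge\eta\ \text{ where }\pi\ge1-\eta,\qquad G\le-\eta\ \text{ where }\pi\le\eta .$$
If cluster $k$ is empty, then $\pi\equiv0$. Otherwise,
$$\frac d{dz}\log\frac\pi{1-\pi}=-\frac n2\big[d_1'(u_k,u_k)-d_1'(u_k,u_{k-1})+O(\delta)+o(1)\big],$$
and the bracket is bounded below by a positive constant. So $\pi$ decreases, and it lies between $\eta$ and $1-\eta$ only on an interval of length $O(1/n)$. In either case there is $z^*\in T$, possibly an endpoint, such that
$$G(z)\operatorname{sgn}(z-z^*)\le-\eta\tag{8}$$
for all $z\in T$ outside an $O(1/n)$ neighborhood of $z^*$.

Write $Z=Z^2_{1,x_n}$. The density of $Z^4_{1,x_n}$ with respect to the law of $Z$ is $\sqrt{z/x_n}\,\mathsf h_{n/2+1}(n\sqrt{x_nz}/s_1)$, read as a limit if $x_n=0$. By (2), it equals $L(z)+O(z/n)$, where
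$$L(z)=\frac z{s_1\,q(x_nz/s_1^2)},\qquad L'(z)=\frac1{\sqrt{s_1^2+4x_nz}}.$$

Suppose that $\xi_n'(x_n)=\mathbb E\,G(Z)=0$. Then (6) and (8) give, for some constant $\eta'>0$,
$$\frac{2s_1}n\,\xi_n''(x_n)=\mathbb E\big[G(Z)\,(L(Z)-L(z^*))\big]+O(1/n)\le-\eta'\,\mathbb E|Z-z^*|+O(1/n).$$
The event $Z\notin T$ contributes $O(1/n)$ here by Chebyshev's inequality. By asymptotic normality, $\mathbb E|Z-z^*|$ is at least a constant multiple of $n^{-1/2}$, whatever $z^*$ is. Hence $\xi_n''(x_n)<0$. ∎

Now apply both lemmas to the optimal inputs. By (F1), each support point maximizes $\xi_n$ on $[0,R_n^2/n]$. Since $\xi_n'>0$ on cluster $0$, that cluster is the single point $R_n^2/n$.

If another cluster had two points for infinitely many $n$, then $\xi_n$ would have a local minimum strictly between them. There $\xi_n'=0$ and $\xi_n''\ge0$, contrary to Lemma 2. This proves Theorem 1. ∎

## V. Proof of Theorem 2

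Let $\bar u=\bar c^2$. For $c=\bar c$ we have $\psi_0(0)=\psi_0(\bar u)$, and $\psi_0$ has no interior local maximum by Lemma 3(b). Thus $\bar c$ is critical, with $K=1$, $u_1=0$ and $a_1=J_1(0,\bar u)$. Since
$$\alpha=d_2'(0,\bar u)-d_1'(0,\bar u),\qquad\theta=d_1'(0,0)-d_1'(0,\bar u),$$
Lemma 4(c) gives $0<\alpha<\theta$. For $c>\bar c$ we have $\psi_0(0)>\Gamma(c^2)$, so $K(c)\ge2$.

Let $\xi_n^\circ$ denote $\xi_n$ for the input $P_R$, and let $v=R^2/n$. The function $\Lambda''$ is bounded, and $Z^0_{i,u}$ has mean $u+s_i$ and variance $O(1/n)$. So (3) and (4) give
$$\xi_n^\circ(u)=d_1(u,v)-d_2(u,v)+O(1/n).\tag{9}$$
Together with (F2) and $F'(\bar u)>0$, this yields $\bar R_n^2/n=\bar u+O(1/n)$, which is the stated estimate of $\bar R_n$.

### A. Localization

*If a mixture is optimal at $R_n$ along a subsequence, then $R_n/\sqrt n\to\bar c$ along it.*

Let $\phi_i$ be the noise densities, and let $\mathbf X'$ be drawn from the posterior given $\mathbf Y_1=\mathbf y$. Then
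$$\frac{f_2(\mathbf y')}{f_1(\mathbf y)}=\mathbb E\,\frac{\phi_2(\mathbf y'-\mathbf X')}{\phi_1(\mathbf y-\mathbf X')}.$$
Apply Jensen's inequality to the logarithm. Then average over $\mathbf y=\mathbf x+\mathbf N_1$ and $\mathbf y'=\mathbf y+\sqrt\tau\,\mathbf Z$, with $\mathbf Z$ an independent standard Gaussian vector. This gives
$$\Xi(\mathbf x)\ge\frac\tau{2s_1s_2}\big(\mathbb E\|\mathbf x+\mathbf N_1-\mathbf X'\|^2-ns_1\big).$$

For a mixture and $\|\mathbf x\|=R_n/2$, we have $\|\mathbf x-\mathbf X'\|\ge R_n/2$. The expectation is then at least $R_n^2/8-ns_1$. On the other hand, $\Xi(\mathbf x)\le C_s\le\frac n2\log(s_2/s_1)$, because $\mathbf Y_2$ has larger differential entropy than $\mathbf Y_1$. Hence $R_n=O(\sqrt n)$.

Limit points of $R_n/\sqrt n$ below $\bar c$ are excluded by (F2) and uniqueness. Those above $\bar c$ are excluded by Theorem 1.

### B. An Expansion for Two Shells

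From now on, $R_n=\bar R_n+b_n$ with $0<b_n=o(\sqrt n)$, and $v_n=R_n^2/n$. Consider a $\bar c$-regular sequence $\mu_n=(1-p)\delta_{v_n}+p\,\delta_{t_n}$ with $p>0$ and $t_n\to0$. Set
$$a=\frac2n\log\frac{1-p}p,\qquad\lambda_i(z)=a+\ell_i(v_n,z)-\ell_i(t_n,z).$$
The posterior probability of the inner shell is $\pi_i=(1+e^{n\lambda_i/2})^{-1}$. Since $\frac2n\log(1+e^{-n\lambda/2})=(-\lambda)_++O(1/n)$, equation (4) gives
$$\xi_n(u)=\xi_n^\circ(u)-\mathbb E\big(-\lambda_1(Z^0_{1,u})\big)_++\mathbb E\big(-\lambda_2(Z^0_{2,u})\big)_++O(1/n).$$

Regularity gives $\liminf a\ge a_1>J_2(0,\bar u)$. So $\lambda_i(u+s_i)$ is bounded below by a positive constant in three cases: $u=v_n$ with $i=1,2$, and $u=t_n$ with $i=2$. The $\lambda_i$ are uniformly Lipschitz. By Chebyshev's inequality, in these three cases the expectation above is $O(1/n)$ and $\pi_i\to0$ in probability.

For the remaining case, let $Z=Z^m_{1,t_n}$ with $m\in\{0,2\}$, and put
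$$N_n=\sqrt{\frac n2}\,\frac{Z-t_n-s_1}{s_1},\qquad\zeta_n=-\sqrt{\frac n2}\,\frac{\lambda_1(t_n+s_1)}{\theta s_1}.$$
Then $N_n$ is asymptotically standard normal. Also, $\lambda_1'(z)\to\theta$ as $n\to\infty$ and $z\to s_1$. Therefore
$$\lambda_1(Z)=\theta s_1\sqrt{2/n}\,(N_n-\zeta_n+\varepsilon_n),\qquad\mathbb E|\varepsilon_n|\to0 .$$
In particular $\mathbb E\,\pi_1(Z)=\Phi(\zeta_n)+o(1)$, and (7) gives
$$\xi_n'(t_n)=-\alpha+\theta\,\Phi(\zeta_n)+o(1).\tag{10}$$

By (9), we have $\xi_n^\circ(t_n)-\xi_n^\circ(v_n)=F(v_n)-(\alpha+o(1))t_n+O(1/n)$. Moreover, $\mathbb E(\zeta-N_n)_+\to\Psi(\zeta)$ uniformly in $\zeta$. Hence the equality $\xi_n(t_n)=\xi_n(v_n)$ implies
$$(\beta+o(1))\,b_n=(\alpha+o(1))\sqrt n\,t_n+\sqrt2\,\theta s_1\Psi(\zeta_n)+o(1).\tag{11}$$

### C. A Necessary and Sufficient Condition

We first check that the best mixtures are $\bar c$-regular. Fix $a'\in(J_2(0,\bar u),a_1)$, and give the origin mass $e^{-na'/2}$. By (5) and $F(\bar u)=0$, we get $\xi_n(0)-\xi_n(v_n)\to a'-a_1<0$. By (F3), $p(R_n)<e^{-na'/2}$ for large $n$. Now let $a'\uparrow a_1$.

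Thus (10) and (11) apply with $t_n=0$ and $H_n(R_n)=\xi_n'(0)$. The function $\Psi$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Consequently:
$$\text{if }b_n\to b\in[0,\infty],\text{ then }H_n(R_n)\text{ has a limit with the sign of }b-\Delta.\tag{12}$$

*For large $n$, the best mixture is optimal if and only if $H_n(R_n)\le0$.*

Necessity follows from (F1). For sufficiency, suppose that along a subsequence $H_n(R_n)\le0$ but the mixture is not optimal. Since $\xi_n(0)=\xi_n(v_n)$, the maximum of $\xi_n$ on $[0,v_n]$ is then attained at an interior point $x_n$. By (5), $\xi_n-\psi_0\to0$ uniformly on this interval, so $x_n$ can accumulate only at $0$ and $\bar u$.

Lemma 2 excludes $\bar u$. If $x_n\to0$, it shows that $\xi_n''<0$ at every zero of $\xi_n'$ in $[0,x_n]$. Together with $\xi_n'(0)\le0$, this forces $\xi_n'<0$ on $(0,x_n]$, a contradiction.

### D. Uniqueness of the Crossing

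*If $H_n(R_n)=0$ along a subsequence, then $H_n'(R_n)>0$ for its large terms.*

By (10), $\zeta_n\to\zeta_*$. By (F3) and the implicit function theorem, the best mixture depends smoothly on $v=R^2/n$. Let a dot denote the derivative along this family, with $z$ and $u$ held fixed.

After dropping a common constant that cancels in (4), we have $w_i=\frac2n\log(e^{-na/2}+e^{n\ell_i(v,\cdot)/2})$. Hence
$$\dot w_i=\partial_v\ell_i-\pi_i\,(\dot a+\partial_v\ell_i).$$
By (3), $\partial_v\ell_i$ equals $-\partial_vd_i(z-s_i,v)$, which is Lipschitz in $z$, up to an error $O((1+z)/n)$.

Put $\omega=\dot a-\partial_vd_1(0,v)$. Differentiate the identity $\xi_n(0)=\xi_n(v)$ in $v$, using $\xi_n'(v)\to\Gamma'(\bar u)$ and $\partial_vd_i(u,v)|_{u=v}=0$. This gives
$$0=F'(\bar u)+\omega\,\Phi(\zeta_*)+o(1+|\omega|),$$
so $\omega\to-F'(\bar u)/\Phi(\zeta_*)$.

The density of $Z^2_{i,0}$ with respect to the law of $Z^0_{i,0}$ is $z/s_i$. Let $N_{i,n}=\sqrt{n/2}\,(Z^0_{i,0}/s_i-1)$. Then (4) and (6) give
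$$\sqrt{2/n}\;\dot H_n=\sum_{i=1}^2\frac{(-1)^i}{s_i}\,\mathbb E\big[N_{i,n}\,\dot w_i(Z^0_{i,0})\big].$$
The terms $\mathbb E[N_{i,n}\partial_v\ell_i]$ tend to zero because $N_{i,n}$ is centered. The term containing $\pi_2$ tends to zero by the Cauchy–Schwarz inequality. Finally, $\mathbb E[N_{1,n}\pi_1]\to\int_{-\infty}^{\zeta_*}x\varphi(x)\,dx=-\varphi(\zeta_*)$. Therefore
$$\sqrt{2/n}\;\dot H_n\to\frac{F'(\bar u)\,\varphi(\zeta_*)}{s_1\,\Phi(\zeta_*)}>0 .$$

### E. Completing the Proof

The claims of Subsections C and D hold along arbitrary sequences, so they hold uniformly on $(\bar R_n,\bar R_n+\Delta+1]$ for large $n$. By (12), $H_n$ is negative on $(\bar R_n,\bar R_n+\Delta/2]$ and positive at $\bar R_n+\Delta+1$. By Subsection D, it has exactly one zero $\tilde R_n$ in between. By (12) again, $\tilde R_n-\bar R_n\to\Delta$.

Subsection C now gives the stated equivalence on this interval. For $R\le\bar R_n$, mixtures are excluded by (F2) and uniqueness. If a mixture were optimal with $b_n>\Delta+1$ for infinitely many $n$, Subsection A would give $b_n=o(\sqrt n)$. Then (12) would give $H_n(R_n)>0$, contrary to (F1).

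Finally, fix $b>\Delta$. For large $n$, neither $P_R$ nor a mixture is optimal. By Theorem 1 and Lemma 1, the optimal input has the form of Subsection B with $t_n>0$. Since $\xi_n'(t_n)=0$, equation (10) gives $\zeta_n\to\zeta_*$. Then (11) gives $\sqrt n\,t_n\to\beta(b-\Delta)/\alpha$. ∎

## VI. Proof of Theorem 3

Let $U=c^2\to\infty$, and let $g=\max_{m\in\mathbb N}(m/s_1-m^2/s_2)$, so that $\gamma=\sqrt{g/\tau}$. Define
$$\kappa_k=\Gamma(U)-\Gamma(u_k),\qquad W(j,k)=a_k-a_j-J_2(u_k,u_j),\qquad V_k=\gamma U\sqrt{1-u_k/U}.$$
Lemma 4(a) states that
$$\max_{j\le k}W(j,k)=\kappa_k.\tag{13}$$
We show that the increments of $V_k$ are close to $1$ on average. For a given $k$, the letter $j$ will denote an index with $W(j,k+1)=\kappa_{k+1}$. Then $j\le k$, and (13) gives
$$W(j,k+1)>W(j,k).\tag{14}$$

*Step 1: rough bounds.* In this step, constants depend only on $s_1$ and $s_2$. For $0\le x\le y$, the kernels $\rho_1$, $\rho_2$ and $\rho_1-\rho_2$ of Lemma 3 are all comparable to $[(x+1)(y+1)]^{-1/2}$. Also, $\kappa_k\asymp(1-u_k/U)/(u_k+1)$.

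Let $D=u_k-u_{k+1}$. The bound $W(k,k+1)\le\kappa_{k+1}$ gives $D^2\lesssim1+D$, so $D=O(1)$. The last point $u_k$ of the recursion satisfies $J_1(0,u_k)-J_2(0,u_k)\le\Gamma(U)$, so it is also $O(1)$.

Let $T=u_j-u_k$. By (14),
$$\frac{D^2}{u_k+1}\gtrsim J_1(u_{k+1},u_k)>J_2(u_{k+1},u_j)-J_2(u_k,u_j)\gtrsim\frac{DT}{(u_k+1)\sqrt{1+T}} .$$
Hence $T=O(D)$. It follows that $\kappa_{k+1}\le a_{k+1}-a_j\lesssim D^2/(u_{k+1}+1)$, and so
$$D\gtrsim\sqrt{1-u_{k+1}/U},\qquad V_{k+1}-V_k\gtrsim1 .$$
For small $\eta>0$, only $O(\sqrt\eta\,U+1)$ points therefore lie outside $[\eta U,(1-\eta)U]$.

*Step 2: local expansion.* Fix $\eta$, on which constants may now depend. Consider indices with $u_k\in[\eta U,(1-\eta^3)U]$, and let $k_0$ be the first of them. By Step 1, the nearby steps are of order one, $k-j=O(1)$, and $j\ge1$. Put $\delta_l=\sqrt{u_l}-\sqrt{u_{l+1}}$, which is of order $U^{-1/2}$.

For $x,y=u_k+O(1)$,
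$$\rho_i(x,y)=\frac{B_i+O(U^{-2})}{2\sqrt{xy}},\qquad B_i=\frac1{s_i}-\frac1{2u_k}.$$
Thus, for indices $j'\le k'$ within $O(1)$ of $k$,
$$W(j',k')=B_1\sum_{l=j'}^{k'-1}\delta_l^2-B_2\Big(\sum_{l=j'}^{k'-1}\delta_l\Big)^2+O(U^{-3}).\tag{15}$$
With $e_k=\sqrt{\kappa_k/g}$, we also have, uniformly in $k$,
$$\kappa_{k+1}-\kappa_k\sim2\tau u_k^{-3/2}\delta_k\asymp U^{-2},\qquad V_{k+1}-V_k\sim\delta_k/e_k.\tag{16}$$

*Step 3: upper bound on the steps.* Let $m_*$ attain the maximum defining $g$. Apply (15) and the Cauchy–Schwarz inequality to $W(k,k+m_*)\le\kappa_{k+m_*}$. This gives
$$\delta_k+\dots+\delta_{k+m_*-1}\le(1+o(1))\,m_*e_k .$$
By (16),
$$V_{k+m_*}-V_k\le m_*+o(1),\qquad e_{k+m_*}-e_k\le(1+o(1))\frac{m_*\tau}{g\,u_k^{3/2}}.\tag{17}$$

*Step 4: lower bound on the steps.* Set $y_k=0$ for $k\le k_0$, and $y_{k+1}=y_k+(1-\eta)\tau/(gu_k^{3/2})$ for $k\ge k_0$. We claim that $\delta_k\ge y_k$ throughout the range of Step 2, for large $U$.

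Suppose that $k$ is the first violation. Put $m=k-j+1$ and $S=\delta_j+\dots+\delta_{k-1}$. The increments of $y$ are $O(U^{-3/2})$, so $\delta_l\ge y_l\ge(1-o(1))\delta_k$ for $j\le l<k$. Hence $S\ge(m-1-o(1))\delta_k$.

By (13), $W(j,k+1)-W(j-1,k)\ge\kappa_{k+1}-\kappa_k$. By (15) and (16), this reads
$$(\delta_k-\delta_{j-1})\,Q\ge(2-o(1))\,\tau u_k^{-3/2}\delta_k,\qquad Q=(B_1-B_2)(\delta_k+\delta_{j-1})-2B_2S .$$
From (14) and (15) we get $(B_1-B_2)\delta_k-2B_2S\ge-O(U^{-5/2})$, so $Q>0$. It follows that $\delta_{j-1}<\delta_k$, and therefore
$$Q\le2\delta_k\Big(\frac1{s_1}-\frac m{s_2}+o(1)\Big)\le(2+o(1))\frac{g\,\delta_k}m .$$
Combining the last two displays,
$$\delta_k-\delta_{j-1}\ge(1-o(1))\frac{m\tau}{g\,u_k^{3/2}}>y_k-y_{j-1}.$$
Since $\delta_{j-1}\ge y_{j-1}$, this contradicts $\delta_k<y_k$ and proves the claim.

Summing the second bound in (17) gives $y_k\ge(1-2\eta)(e_k-e_{k_0})-O(U^{-3/2})$. For $u_k\le(1-\eta)U$ we have $e_{k_0}\le(\eta+o(1))e_k$. So (16) gives
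$$V_{k+1}-V_k\ge1-3\eta-o(1)\qquad\text{for }u_k\in[\eta U,(1-\eta)U].$$
Together with the first bound in (17), this shows that this interval contains
$$\gamma U\big(\sqrt{1-\eta}-\sqrt\eta\big)\big(1+O(\eta)+o(1)\big)$$
points, with an absolute constant in $O(\eta)$. Add the points counted in Step 1, let $U\to\infty$, and then let $\eta\to0$. ∎

## VII. Proof of Theorem 4

Let $\mathcal I(P)$ be the secrecy rate of $P$. For inputs $P,\hat P$ with output densities $f_i,\hat f_i$, we have the standard identity (see [6, Lemma 1])
$$\mathcal I(\hat P)=\int\Xi(\cdot;P)\,d\hat P-D(\hat f_1\|f_1)+D(\hat f_2\|f_2).\tag{18}$$
Take $\hat P=P_{R_n}$.

For the upper bound, let $P$ be optimal. Then $f_1\ge p_{0,n}\hat f_1$, so (18) and Lemma 1 give
$$C_s(R_n)-I_n(R_n)\le-\log p_{0,n}=e^{-na_1/2+o(n)} .$$

For the lower bound, choose $t$ slightly below $u_1$, so that $\psi_0(t)>\Gamma(u_0)$ by Lemma 4(c). Let $P$ put mass $p=e^{-nJ_1(t,u_0)/2}$ on the shell of energy $nt$ and the rest on the outer sphere. By (18) and data processing,
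$$\mathcal I(P)-I_n(R_n)\ge\frac{np}2\big[\xi_n(t)-\xi_n(R_n^2/n)\big].$$
By (5), the bracket tends to $\psi_0(t)-\Gamma(u_0)>0$. Letting $t\uparrow u_1$ gives the matching exponent. ∎

## VIII. Conclusion

For fixed noise variances and large $n$, the secrecy-capacity-achieving input has been described at every amplitude of order $\sqrt n$, up to one possible small shell at critical values of $c$. The zero–sphere regime has been identified exactly in these dimensions. The dimension $n_0$ is not explicit, and Conjecture 1 of [6] is not settled here for smaller $n$. We have also not proved that $K(c)$ is monotone, or that the critical values above $\bar c$ are isolated.

## Appendix: Properties of the Recursion

**Lemma 3.** *Let $u,v,v'\ge0$.*

*(a) We have*
$$J_i(u,v)=\int_u^v\!\!\int_x^v\rho_i(x,y)\,dy\,dx,\qquad\rho_i(x,y)=\frac1{s_i\sqrt{s_i^2+4y(x+s_i)}}.$$
*Consequently:*

* *$0<J_2<J_1\le(u-v)^2/(2s_1^2)$ for $u\ne v$;*
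* *$J_i(u,v)$ increases strictly as $u$ moves away from $v$;*
* *$d_i'(u,v)$ decreases strictly in $v$, and $d_i'(u,u)=1/(u+s_i)$;*
* *$J_i(u,v')>J_i(u,v)+J_i(v,v')$ for $u<v<v'$.*

*(b) The function $u\mapsto d_1(u,v)-d_2(u,v')$ has a positive second derivative at each of its critical points.*

*Proof.* With $q=q(v(u+s_i)/s_i^2)$, differentiation gives
$$d_i'=\frac1{s_i}-b_i,\qquad b_i=\frac{q-1}{u+s_i}\ge0 .$$
At $v=u$ we have $q=1+u/s_i$, so $J_i$ and $\partial_uJ_i$ vanish there. Also $\partial_vd_i'=-\rho_i(u,v)$. Integrating twice gives the formula in (a). Its consequences follow from $0<\rho_2<\rho_1\le s_1^{-2}$.

For (b), differentiate the identity $b_i(1+b_i(u+s_i))=v/s_i^2$ in $u$. This gives
$$\partial_u^2d_i=\frac{b_i^2}{1+2b_i(u+s_i)} .$$
The right side increases strictly in $b_i$ and does not increase in $s_i$. At a critical point, $b_1-b_2=1/s_1-1/s_2>0$. Hence $\partial_u^2d_1>\partial_u^2d_2$ there. ∎

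**Lemma 4.** *The recursion of Definition 1 is well defined and finite. Moreover:*

*(a) $\psi_k(u_k)=\Gamma(u_0)$. Also $\psi_k<\Gamma(u_0)$ on $(u_{k+1},u_k)$, or on $[0,u_k)$ if $u_k$ is the last point.*

*(b) For $u\le u_k$, the index $j=k$ minimizes $a_j+J_1(u,u_j)$ over $j\le k$. For $k\ge1$, the minimizers of $a_j+J_1(u_k,u_j)$ over all $j$ are exactly $k-1$ and $k$.*

*(c) For $k\ge1$, every minimizer $j$ of $a_j+J_2(u_k,u_j)$ satisfies $j<k$ and*
$$d_1'(u_k,u_{k-1})<d_2'(u_k,u_j)<d_1'(u_k,u_k).$$
*If $u_k>0$, then $\psi_{k-1}>\Gamma(u_0)$ immediately to the left of $u_k$.*

*Proof.* (a) We have $\psi_0(u_0)=\Gamma(u_0)$. Suppose that $\psi_k(u_k)=\Gamma(u_0)$. For $u<u_k$, Lemma 3(a) and the concavity of $\Gamma$ give
$$\psi_k(u)-\Gamma(u_0)\le\Gamma(u)-\Gamma(u_k)+J_1(u,u_k)\le-\Gamma'(u_0)(u_k-u)+\frac{(u_k-u)^2}{2s_1^2}.$$
So a largest solution exists whenever a solution does, and the stated strict inequality holds. Each step has length at least $2s_1^2\Gamma'(u_0)$, so the recursion is finite.

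Since $a_{k+1}>a_k+J_2(u_{k+1},u_k)$, the new index does not attain the minimum in $\psi_{k+1}(u_{k+1})$. Hence $\psi_{k+1}(u_{k+1})=\psi_k(u_{k+1})=\Gamma(u_0)$.

(b) For $u\le u_{j+1}$, the last property in Lemma 3(a) gives
$$a_j+J_1(u,u_j)\ge a_{j+1}+J_1(u,u_{j+1}),$$
with equality only at $u=u_{j+1}$. Indices $j>k$ are excluded because $a_j>a_k$.

(c) For $j\ge k$ we have $a_j\ge a_k>a_{k-1}+J_2(u_k,u_{k-1})$, so a minimizer satisfies $j<k$. For such a minimizer, let
$$h(u)=a_{k-1}-a_j+d_1(u,u_{k-1})-d_2(u,u_j).$$
Then $h\le\psi_{k-1}$, with equality at $u_k$. By (a), $h<h(u_k)$ immediately to the right of $u_k$, so $h'(u_k)\le0$. Lemma 3(b) rules out $h'(u_k)=0$. This proves the first inequality and the final assertion. The second inequality follows from
$$d_2'(u_k,u_j)\le\frac1{u_k+s_2}<\frac1{u_k+s_1}=d_1'(u_k,u_k).\qquad∎$$
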